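# Extracting the Full Surplus While Learning CTRs in Ad Auctions with Stochastic Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated pay-per-click auctions with unknown click-through rates (CTRs) and non-myopic advertisers. Feng, Liaw and Zhou showed that, when values are fixed, a seller who learns the CTRs can earn more than the VCG auction that knows them. We determine how much more can be earned when values change. We assume a fixed number of advertisers, whose values are drawn independently in each of $T$ rounds from fixed distributions bounded away from zero. No click may cost more than its bid. The seller does not discount, and each advertiser's effective horizon $\min\{T,1/(1-\gamma)\}$ lies between known bounds $H$ and $\bar H$.

First, suppose the seller knows the discount factors and has one value sample per advertiser per round. We give a mechanism in which truthful bidding is dominant and the revenue is the *entire optimal welfare* minus $\tilde O(T/\sqrt H)$. For fully patient advertisers this loss is $\tilde O(\sqrt T)$. Next, suppose the seller knows neither the CTRs, the value distributions nor the discount factors, and asks each advertiser once for her distribution and discount factor. We give a mechanism in which truthfulness is an exact equilibrium and the loss is $\tilde O(T/\sqrt H+\bar H)$. Incentives are in expectation over future values and clicks. Both bounds hold in every Nash equilibrium, and both are optimal among truthful mechanisms up to logarithmic factors.

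## 1 Introduction

In a pay-per-click auction, an advertiser bids for clicks while the seller allocates impressions. The exchange rate between the two is the click-through rate (CTR), which the seller has to learn by showing ads. Today's bids therefore decide what is learned, and what is learned decides tomorrow's prices. An advertiser who cares about the future can exploit this link.

The usual benchmark is the revenue of the VCG auction with known CTRs. Feng, Liaw and Zhou [FLZ23] observed that regret against this benchmark can be negative. With fixed values and a gap $\zeta$ between the two highest expected values per impression, their upper confidence bound (UCB) auction has regret $-0.05\zeta T+O(\log T)$ against myopic advertisers. Against fully patient advertisers they obtain $-\Omega(T)$, if the values or the gap are available in advance. They propose studying advertisers between these extremes, who discount by a factor $\gamma$.

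Once VCG can be beaten, the natural question is how much a learning seller can really earn. No individually rational mechanism earns more than the optimal welfare, so regret is never below $-\zeta T$. We show that this limit is approached when values are stochastic, and we find the optimal rate as a function of the advertisers' patience.

### 1.1 Our Results

We call the difference between the optimal welfare and the undiscounted revenue the *loss*. Regret against VCG equals the loss minus $\zeta T$, where $\zeta$ is now the expected gap. An advertiser with discount factor $\gamma$ has *horizon* $\min\{T,1/(1-\gamma)\}$. The seller knows that all horizons lie in $[H,\bar H]$, and never knows the CTRs.

**Informed seller.** This seller knows the discount factors and has $T$ private samples from each value distribution. We add a debt account to the UCB auction. Truthful bidding becomes dominant, even for an advertiser who knows the CTRs and sees all past bids and clicks.

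**Uninformed seller.** This seller has no samples and does not know the discount factors. Each advertiser reports her distribution and discount factor once, and then bids in every round. Our main technical result makes these reports exactly truthful, although the seller uses them to take almost all of the advertiser's surplus.

**Theorem 1 (Informal).** *Fix the number of advertisers. Let values be independent across advertisers, i.i.d. across rounds, and bounded below by a known positive constant. Among incentive compatible mechanisms that never charge more than the bid for a click, the optimal worst-case loss is*

1. *$\tilde\Theta(T/\sqrt H)$ for an informed seller;*
2. *$\tilde\Theta(T/\sqrt H+\bar H)$ for an uninformed seller.*

*The upper bounds hold in every Nash equilibrium.*

The formal statements are Theorems 2, 3 and 4. Part 1 gives regret $-\zeta T+\tilde O(\sqrt T)$ against fully patient advertisers whose values change in every round. Samples are not needed for a truthful equilibrium with this regret if two or more advertisers all share one unknown distribution (Corollary 1).

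Part 2 shows that the intermediate advertisers proposed in [FLZ23] behave differently from both extremes. An uninformed seller loses $\Omega(T)$ in the worst case when horizons are constant, and also when they are of order $T$. When all horizons lie between $T^c$ and $T^{1-c}$ for some $c>0$, the loss is $o(T)$.

### 1.2 Techniques

A second-price round leaves advertiser $i$ an expected surplus of $\rho_i\,\mathbb E(v-\theta)^+$, where $\rho_i$ is her CTR and $\theta$ is her threshold bid. If she owes exactly this amount as a fee, she has no interest in future thresholds and no reason to manipulate the learner.

There are two obstacles. The fee involves the unknown $\rho_i$, and it is due even when she gets no click. We record the fee as a debt *without* the factor $\rho_i$. She repays through higher per-click prices, and repayments are credited whether or not a click occurs. The unknown CTR then multiplies fees and repayments alike. A thin stream of courtesy impressions, worth $\delta$ per round, serves as collateral worth about $\delta H$. It also gives the debt a downward drift, so the debt stays below roughly $(\log T)/\delta$. Comparing the two quantities gives $\delta\approx\sqrt{(\log T)/H}$.

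The uninformed seller elicits the missing information with a quadratic scoring rule, and then waits until the future is heavily discounted. This alone does not give truthfulness. A report with error $e$ costs order $\|e\|^2$ but can gain order $\|e\|$, so small lies may be profitable however long the seller waits. We cancel the linear gain: the seller simulates the future under the reports and builds the opposite linear term into the scoring rule. We then show that what remains is of second order, even if a false report is followed by arbitrary false bids.

### 1.3 Related Work

Devanur and Kakade [DK09] and Babaioff, Sharma and Slivkins [BSS14] proved $T^{2/3}$ regret barriers for deterministic mechanisms that are truthful for every click realization. Babaioff, Kleinberg and Slivkins [BKS15] obtained $\tilde O(\sqrt T)$ welfare regret with randomization when each advertiser bids once. Zhang and Luo [ZL24] obtained $\sqrt T$ revenue regret with contexts and myopic advertisers. Approximately truthful learning mechanisms appear in [KGJS23, CFZ26]. These papers compare welfare with optimal welfare, or revenue with VCG revenue. Our benchmark is stronger. Our incentive constraint averages over future values and clicks, so the $T^{2/3}$ barriers do not apply to it.

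Our debt account is a variant of the promised-utility and bank-account mechanisms of [ADH16, BMP18, MPTZ20]. In particular, Balseiro, Mirrokni and Paes Leme [BMP18] approach the full surplus under per-round participation constraints when the environment is known and the buyer is patient. That phenomenon and the use of accounts are not new here. Our informed-seller result makes them compatible with bid-dependent learning and sample access, with no loss of exactness. Kakade, Lobel and Nazerzadeh [KLN13] combine optimal dynamic mechanisms with bandit processes under a known prior.

Amin, Rostamizadeh and Syed [ARS13] studied learning against a discounting buyer and proved a lower bound linear in her horizon; see also [Zuo26]. Our $\Omega(\bar H)$ bound is a version of theirs. Delays and random prices are standard tools in this literature [GJM21, HLNW22], which obtains approximately truthful behavior and competes with static benchmarks. Closest to our second result, Deng, Lahaie and Mirrokni [DLM20] obtain sublinear regret against the optimal dynamic mechanism by making it robust to estimation errors and misreports. We obtain exact truthfulness, allow private discount factors, and give matching bounds against the full surplus.

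We also use quadratic scoring [Bri50], random-price elicitation [BDM64], UCB estimates [ACF02], and the idea of treating another bidder's bid as a sample [DRY15, KN21].

## 2 Model and Preliminaries

There are $n$ advertisers, one slot and $T\ge2$ rounds. Each impression of ad $i$ is clicked independently with probability $\rho_i\in(0,1]$. Advertiser $i$ has a discount factor $\gamma_i\in(0,1]$ and horizon $H_i=\min\{T,1/(1-\gamma_i)\}$. The seller knows $n$, $T$ and bounds $1<H\le H_i\le\bar H\le T$. In particular, $\gamma_i\ge1-1/H$.

**Valuation Generation.** The values $v_{i,t}\sim F_i$ are mutually independent. Each $F_i$ is an arbitrary distribution on $[\underline v,1]$, where $\underline v\in(0,1/2]$ is known. Point masses give fixed valuations. Advertiser $i$ knows $F_i$ and $\gamma_i$, and privately learns $v_{i,t}$ at the start of round $t$. An *instance* is a tuple $(\rho_i,F_i,\gamma_i)_{i\in[n]}$.

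**Mechanisms.** Before round 1, the seller may ask each advertiser for a report $(G_i,\hat\gamma_i)$ of $(F_i,\gamma_i)$. In each round the advertisers simultaneously bid $b_{i,t}\in[\underline v,1]$. The seller shows at most one ad $i$ and charges a price $p_t\in[0,b_{i,t}]$ if it is clicked. There are no other payments.

An *informed* seller knows every $\gamma_i$ and has $T$ independent samples from every $F_i$, which stay hidden until used. An *uninformed* seller has neither.

A strategy may be randomized. It may depend on the instance, on the advertiser's own values so far, and on all past reports, bids, impressions, prices and clicks. The utility of advertiser $i$ is
$$U_i=\mathbb E\sum_{t=1}^T\gamma_i^{t-1}(v_{i,t}-p_t)\,\mathbb I\{\text{ad } i\text{ is clicked in round }t\}.$$
The *truthful* strategy reports $(F_i,\gamma_i)$ if asked and always bids $v_{i,t}$.

**Definition 1 (IC).** A mechanism is *incentive compatible* (IC) if the truthful strategies form a Nash equilibrium on every instance. It is *dominant-IC* if the truthful strategy is always a best response to all strategies of the others.

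The global-IC condition of [FLZ23] ranges over all value sequences. Definition 1 instead averages over values that have not yet been drawn.

**Definition 2 (IR).** A strategy profile is *individually rational* (IR) if, almost surely, no click costs more than its value.

Truthful play is always IR, since prices never exceed bids.

**Regret.** Let $\mathrm{Rev}$ be the expected undiscounted revenue, and let $\operatorname{smax}$ denote the second largest element (zero if $n=1$).

**Definition 3 (Loss and regret).**
$$\mathrm{Loss}=T\,\mathbb E\max_i\rho_iv_{i,1}-\mathrm{Rev},\qquad R_T=T\,\mathbb E\operatorname{smax}_i\rho_iv_{i,1}-\mathrm{Rev}.$$

Thus $R_T=\mathrm{Loss}-\zeta T$, where $\zeta=\mathbb E[\max_i\rho_iv_{i,1}-\operatorname{smax}_i\rho_iv_{i,1}]$.

**Notation.** Let $L=\log(2nT)$ and $Z=\{0,1/T,\dots,1\}$, and let $\lfloor x\rfloor_Z$ round $x$ down to $Z$. Put
$$\phi_i(z)=\mathbb E_{v\sim F_i}(v-z)^+,\qquad g_i(z)=\mathbb E_{v\sim G_i}(v-z)^+ .$$
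Both vanish for $z\ge1$, including $z=\infty$. A product with a zero indicator is zero. The norm $\|\cdot\|$ is Euclidean. The notation $O(\cdot)$ hides absolute constants, while $\tilde O$ and $\tilde\Theta$ also hide logarithms and dependence on $n$ and $\underline v$.

## 3 A UCB-style Mechanism for an Informed Seller

Set
$$\delta=5\sqrt{L/H},\qquad q=\delta/\underline v,\qquad a=1-nq-n/T,\qquad K=\lceil nqH\rceil .$$
If $nq>1/4$, our upper bounds are met by never showing an ad. We therefore assume $nq\le1/4$. This implies
$$T\ge H\ge400n^2L/\underline v^2,\qquad \delta\le 1/4,\qquad \delta H\ge100,\qquad a\ge1/2. \tag{1}$$

We state Algorithm 1 with general inputs because Section 5 uses it again. The inputs are a number of rounds $T'\in[T/2,T]$, distributions $G_i$ on $[\underline v,1]$, factors $\hat\gamma_i\in[1-1/H,1]$, and a rule that fixes weights $\tilde\rho_{i,t}\in[0,1]$ before round $t$.

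---

**Algorithm 1: Pay-per-click auction with debt accounts**

Let $T_0=T'-K$. Let $q_t=q$ for $t\le T_0$ and $q_t=1/n$ afterwards. Start with debts $d_{i,1}=0$. In each round $t=1,\dots,T'$:

1. Collect the bids. Rank all ads by $\tilde\rho_{i,t}\lfloor b_{i,t}\rfloor_Z$, breaking ties by index. Let $\tau_{i,t}$ be the least point of $Z$ at which ad $i$ would rank first against the other bids, or $\infty$ if there is none.
2. Call $i$ *suspended* if $d_{i,t}>\delta H/4-1$. Set $\theta_{i,t}=\infty$ if $i$ is suspended or $t>T_0$. Otherwise set $\theta_{i,t}=\tau_{i,t}$.
3. Draw $\omega_{i,t}$ uniformly from $[0,1]$ and put $\tilde b_{i,t}=\lfloor b_{i,t}-\omega_{i,t}/T\rfloor_Z$. Define the repayments
$$r_{i,t}=\min\{d_{i,t},\,a(\tilde b_{i,t}-\theta_{i,t})^+\},\qquad y_{i,t}=\min\{d_{i,t}-r_{i,t},\,q_t\underline v\}.$$
4. Choose one of the following mutually exclusive actions.
   - *Courtesy.* With probability $q_t$ for each $i$, show ad $i$ at price $y_{i,t}/q_t$.
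   - *Test* (only if $t\le T_0$). With probability $1/T$ for each $i$, draw $z$ uniformly from $[0,1]$ and show ad $i$ at price $z$ if $b_{i,t}\ge z$.
   - *Auction* (only if $t\le T_0$). With probability $a$, show the ad with $b_{i,t}\ge\theta_{i,t}$, if there is one, at price $\theta_{i,t}+r_{i,t}/a$.
5. For every $i$, draw a fresh sample $\hat v_{i,t}\sim G_i$. Set the fee $f_{i,t}=a(\hat v_{i,t}-\theta_{i,t})^+$ and update
$$\hat\gamma_i\,d_{i,t+1}=d_{i,t}-r_{i,t}-y_{i,t}+f_{i,t}. \tag{2}$$

---

Only the top-ranked ad can satisfy $b_{i,t}\ge\theta_{i,t}$, so the auction is well defined. Suspended ads still take part in the ranking. The update (2) depends neither on the action chosen in Step 4 nor on the click.

The informed seller uses $T'=T$, $G_i=F_i$, $\hat\gamma_i=\gamma_i$ and the UCB weights
$$\tilde\rho_{i,t}=\min\Big\{1,\ \hat\rho_{i,t}+\sqrt{L/N_{i,t}}\Big\}. \tag{3}$$
Here $\hat\rho_{i,t}$ is the click frequency in the $N_{i,t}$ earlier impressions of ad $i$. The weight is $1$ if $N_{i,t}=0$.

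**Theorem 2.** *In the model of Section 2, an informed seller has a dominant-IC mechanism such that, on every instance, every Nash equilibrium satisfies*
$$\mathrm{Loss}=R_T+\zeta T=O\!\left(\frac n{\underline v}\,T\sqrt{\frac LH}\right).$$

The proof uses three lemmas. They hold for general inputs, which may be random if $G_i$ and $\hat\gamma_i$ are fixed before the run. Their proofs are in Appendix B.

### 3.1 Incentives

The first lemma says that no advertiser can escape her debt.

**Lemma 1.** *For all bids and all random outcomes, every price lies between $0$ and the bid, $0\le d_{i,t}\le T/2$, and $d_{i,T'+1}=0$.*

Define vectors with one coordinate for each $z\in Z$ and one extra coordinate $\star$:
$$e_i=\Big(\big(\phi_i(z)-g_i(z)\big)_{z\in Z},\ \hat\gamma_i-\gamma_i\Big),\qquad X_{i,t}=\Big(\big(a\,\mathbb I\{\theta_{i,t}=z\}\big)_{z\in Z},\ d_{i,t+1}\Big).$$
The vector $e_i$ is the error in the inputs. By Lemma 1, $\|X_{i,t}\|\le T$. For $t\le T_0$ define the cost of a false bid by
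$$\ell_{i,t}=a\Big[(v_{i,t}-\theta_{i,t})^+-(v_{i,t}-\theta_{i,t})\mathbb I\{b_{i,t}\ge\theta_{i,t}\}\Big]+\frac{(b_{i,t}-v_{i,t})^2}{2T},$$
and put $\ell_{i,t}=0$ afterwards. Both terms are nonnegative and vanish at a truthful bid.

**Lemma 2.** *Under any strategy profile, advertiser $i$'s utility from Algorithm 1 is*
$$\rho_i\Big(C_i+\mathbb E\sum_{t=1}^{T'}\gamma_i^{t-1}\big(\langle e_i,X_{i,t}\rangle-\ell_{i,t}\big)\Big),$$
*where $C_i$ does not depend on the strategies, the weights or $(G_j,\hat\gamma_j)_j$.*

When $e_i=0$, a truthful advertiser gets exactly $\rho_iC_i$, whatever the learner and her competitors do.

### 3.2 Revenue

Measure the total inaccuracy of the inputs and bids by
$$\Delta=\sum_i\Big(T\|e_i\|+\sum_{t\le T_0}|b_{i,t}-v_{i,t}|\Big).$$

**Lemma 3.** *Suppose that, with probability at least $1-1/T$, all weights satisfy $\tilde\rho_{i,t}\ge\rho_i$ and the sum of $\tilde\rho_{i,t}-\rho_i$ over the impressions sold by auction is at most $\Gamma$. Then, under any strategy profile, the loss over the $T'$ rounds is $O(nqT+\Gamma+T\,\mathbb E\Delta)$.*

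*Proof of Theorem 2.* Here $e_i=0$. By Lemma 2, truthful bidding is a best response to all strategies, and every best response has $b_{i,t}=v_{i,t}$ almost surely for $t\le T_0$. So $\Delta=0$ almost surely in every equilibrium.

On the event of Fact 2 in Appendix A, the weights are at least the CTRs. For $k\ge2$, the $k$-th auction impression of an ad contributes at most $2\sqrt{L/(k-1)}$ to the sum in Lemma 3. By the Cauchy–Schwarz inequality we may take $\Gamma=n+4\sqrt{nTL}=O(nqT)$. Lemma 3 gives the bound. ∎

When advertisers are alike, their bids can replace the samples.

**Corollary 1.** *Suppose the seller knows the discount factors, and knows for each $i$ an advertiser $j(i)\ne i$ with $F_{j(i)}=F_i$. Then there is an IC mechanism, using no samples or reports, whose truthful equilibrium meets the bound of Theorem 2.*

*Proof.* For $t\le T_0$ use $\hat v_{i,t}=b_{j(i),t+1}$, and carry out update (2) once the bids of round $t+1$ are in. Later fees are zero. Lemma 1 holds for all outcomes and is unaffected.

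The proofs of Lemmas 2 and 3 need two properties. First, $\hat v_{i,t}$ must have law $F_i$ given play through round $t$, which holds when $j(i)$ is truthful. Second, $v_{i,t}$ must be independent of $\theta_{i,t}$ and the past. This holds because $\theta_{i,t}$ depends only on the past and the other advertisers' bids. Hence truthful bidding is a best response to truthful opponents, and Lemma 3 applies with $\Delta=0$. ∎

## 4 Lower Bound Results

The bounds in this section hold even if the seller knows the CTRs.

**Theorem 3.** *For every $n\ge1$:*

1. *There is an instance on which every IR Nash equilibrium of every mechanism has $\mathrm{Loss}\ge T/(2000\sqrt H)$, even if the seller knows the instance.*
2. *For every IC mechanism of an uninformed seller, there is an instance on which truthful play has $\mathrm{Loss}\ge\bar H/24$.*

*Proof.* Let all CTRs be $1$. Advertiser 1 has values in $\{3/4,1\}$, and every other advertiser has value $1/2$. In an IR equilibrium, let $u_t\ge0$ be advertiser 1's expected utility in round $t$. Let $z_t$ be the probability that her ad is not shown, and let $\Lambda_t$ be the loss in that round. When her ad is not shown, the revenue is at most $1/2$ and the optimal welfare is at least $3/4$. Hence
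$$\Lambda_t\ge u_t+z_t/4. \tag{4}$$

*Part 1.* Let $F_1$ be uniform on $\{3/4,1\}$, and give everyone a discount factor $\gamma$ with horizon $H$. Put $h=\lceil H/2\rceil$ and $\alpha=1/(8\sqrt h)$. Then $\gamma^{h-1}\ge1/2$.

Fix $s\le T-h+1$. Advertiser 1 deviates by running her equilibrium strategy on modified values. In each of the rounds $s,\dots,s+h-1$, she independently replaces a value of $1$ by $3/4$ with probability $\alpha$.

The KL divergence of the modified value sequence from the original one is at most $h\alpha^2=1/64$. By Pinsker's inequality, the joint law of the input values and the play moves by at most $1/8$ in total variation. It also remains absolutely continuous with respect to the equilibrium law. So she never pays more than her modified value, and her utility is nonnegative in every round.

In a round $t$ of the window, the probability that her modified value is $3/4$ and her ad is shown is at least $1/2-z_t-1/8$. Given this event, her true value is $1$ with probability $\alpha/(1+\alpha)\ge\alpha/2$, and she then gains at least $1/4$. The deviation is not profitable, so (4) gives
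$$\sum_{t\ge s}\gamma^{t-s}\Lambda_t\ \ge\ \sum_{t\ge s}\gamma^{t-s}u_t\ \ge\ \frac\alpha{16}\sum_{t=s}^{s+h-1}\Big(\frac38-4\Lambda_t\Big).$$

Sum over the at least $T/2$ choices of $s$ and move all $\Lambda_t$ to the left. Each has total coefficient at most $H+\alpha h/4\le2H$. Therefore
$$2H\cdot\mathrm{Loss}\ge\frac T2\cdot\frac{3\alpha h}{128},$$
which gives the claim because $h\ge H/2$.

*Part 2.* Give everyone the discount factor $1-1/\bar H$ and put $h=\lceil\bar H/2\rceil$. Let $\mathrm{Loss}^-$ and $\mathrm{Loss}^+$ be the losses when $F_1$ is the point mass at $3/4$ and at $1$.

In the second instance, advertiser 1 can behave exactly as in the first and gain at least $1/4$ per impression. By (4) for the first instance, this earns her at least $\frac18(h-4\,\mathrm{Loss}^-)$. By (4) for the second, her truthful utility is at most $\mathrm{Loss}^+$. Thus $\mathrm{Loss}^++\frac12\mathrm{Loss}^-\ge h/8$, and one of the losses is at least $h/12$. ∎

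**Remark.** Part 2 does not depend on the form of the reports. Its proof covers any IR equilibria in which the other advertisers' strategies do not depend on $F_1$.

## 5 An Uninformed Seller with Private Distributions and Discount Factors

We now remove the samples and the knowledge of the discount factors. Keep the parameters of Section 3 and set
$$N=\lceil H\rceil,\qquad \lambda=\frac{\underline v}{8nT},\qquad D=1+\big\lceil\bar H\log(T^{12}/\lambda)\big\rceil,\qquad T'=T-nN-D.$$
By (1), $D=O(\bar HL)$. We assume $nN+D\le T/2$, since otherwise the bound below is trivial. Then $\bar H<T$, so every $\gamma_i\le1-1/\bar H$. Put
$$\beta=(1-1/\bar H)^{D-1}\le\lambda T^{-12}.$$

---

**Algorithm 2: Elicit, wait and collect**

1. Ask each advertiser for a distribution $G_i$ on $[\underline v,1]$ and a factor $\hat\gamma_i\in[1-1/H,\,1-1/\bar H]$.
2. Show each ad $N$ times for free. Compute the weights (3) and freeze them.
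3. Simulate one run of Algorithm 1 with these inputs, drawing every bid of advertiser $j$ independently from $G_j$. From the simulated vectors $X^*_{i,t}$ compute
$$\mu_i=\sum_{t=1}^{T'}\hat\gamma_i^{D+t-1}X^*_{i,t}.$$
4. In round $nN+1$, choose at most one of the following actions.
   - For each $i$ and $z\in Z$, with probability $\lambda(1+g_i(z))-\mu_i(z)$, show ad $i$ at price $z$ if its bid is at least $z$.
   - For each $i$, with probability $1/(2n)$, show ad $i$ at price $2nP_i$, where
$$P_i=\sum_{z\in Z}\Big[\lambda\Big(1+\frac{g_i(z)^2}2\Big)-\mu_i(z)g_i(z)\Big]+\frac{\lambda\hat\gamma_i^2}2+\mu_i(\star)\hat\gamma_i .$$
5. In round $nN+2$, show each ad $i$ with probability $1/(2n)$ at price $2nQ_i$, where $Q_i=\lambda(2-\hat\gamma_i)-\mu_i(\star)$.
6. Show no further ads through round $nN+D$. Then run Algorithm 1 for the last $T'$ rounds, with the reports and the frozen weights.

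---

The simulation needs no clicks, because the weights are frozen and debts do not depend on clicks.

The coordinates of $\mu_i$ are nonnegative and $\|\mu_i\|\le\beta T^2\le\lambda$. So the probabilities in the first item of Step 4 lie in $[0,2\lambda]$ and sum to at most $1/2$. Also $0\le P_i,Q_i\le2\lambda T$, so the prices $2nP_i$ and $2nQ_i$ lie in $[0,\underline v]$. Thus Algorithm 2 is a valid mechanism.

**Theorem 4.** *In the model of Section 2, an uninformed seller has an IC mechanism such that, on every instance, every Nash equilibrium satisfies*
$$\mathrm{Loss}=R_T+\zeta T=O\!\left(\frac n{\underline v}\,T\sqrt{\frac LH}+(n+L)\bar H\right).$$

The proof has three steps. Lemma 4 computes the utility of any strategy. Lemma 5 shows that the simulation predicts the effect of a false report up to second order. Lemma 6 shows that every equilibrium is close to truthful. From here on, $t$ indexes the rounds of the final run of Algorithm 1, and
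$$M_i=\sum_{t=1}^{T'}\gamma_i^{D+t-1}X_{i,t}.$$

**Lemma 4.** *Under any strategy profile,*
$$U_i=C_i'+\rho_i\gamma_i^{nN}\,\mathbb E\Big[-\frac\lambda2\|e_i\|^2+\langle e_i,M_i-\mu_i\rangle-\ell_{i,0}-\sum_{t=1}^{T'}\gamma_i^{D+t-1}\ell_{i,t}\Big]. \tag{5}$$
*Here $C_i'$ does not depend on the strategies. The term $\ell_{i,0}\ge0$ is determined in round $nN+1$ and vanishes if $i$ bids truthfully there. In particular, the truthful strategy earns exactly $C_i'$ against any opponents.*

*Proof.* Drop the index $i$, and measure utility in units of $\rho\gamma^{nN}$. Step 2 contributes a constant. So do the values of the impressions in Steps 4 and 5 that ignore the bid.

An offer at price $z$ is worth $\phi(z)$ in expectation under a truthful bid. A false bid can only lower its worth, and we let $\ell_0$ be the total shortfall, weighted by the offer probabilities. Apart from these terms, Steps 4 and 5 contribute
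$$\sum_z\big[\lambda(1+g(z))-\mu(z)\big]\phi(z)-P-\gamma Q .$$
Completing the squares in $g(z)$ and $\hat\gamma$ turns this into a constant plus
$$-\frac\lambda2\sum_z(\phi(z)-g(z))^2-\frac\lambda2(\hat\gamma-\gamma)^2-\sum_z\mu(z)(\phi(z)-g(z))-\mu(\star)(\hat\gamma-\gamma).$$
This equals $-\frac\lambda2\|e\|^2-\langle e,\mu\rangle$. Adding the utility from Lemma 2, discounted by $\gamma^D$, gives (5). ∎

**Lemma 5.** *Suppose all advertisers other than $i$ are truthful. Condition on $i$'s report and on the frozen weights. For every bidding strategy of $i$,*
$$\|\mathbb E[M_i-\mu_i]\|\le3\beta T^5\|e_i\|+2T^3\sum_{t\le T_0}\gamma_i^{D+t-1}\,\mathbb E|b_{i,t}-v_{i,t}|.$$

The proof of Lemma 5 is in Appendix C.

**Lemma 6.** *In every Nash equilibrium of Algorithm 2, $\mathbb E\Delta\le1/T$.*

*Proof.* Advertiser $i$ can secure $C_i'$, so the expectation in (5) is nonnegative. Since $\|M_i-\mu_i\|\le2\beta T^2$,
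$$\frac\lambda2(\mathbb E\|e_i\|)^2\le\frac\lambda2\,\mathbb E\|e_i\|^2\le2\beta T^2\,\mathbb E\|e_i\|.$$
Hence $\mathbb E\|e_i\|\le4T^{-10}$.

Fix $t\le T_0$. Let her follow the equilibrium before round $t$ and bid truthfully from then on. In (5), this changes only the terms $X_{i,s}$ and $\ell_{i,s}$ with $s\ge t$. She saves at least $\gamma_i^{D+t-1}\mathbb E\ell_{i,t}$ and loses at most $2T^2\gamma_i^{D+t-1}\mathbb E\|e_i\|$. The switch is not profitable, so
$$\mathbb E(b_{i,t}-v_{i,t})^2\le2T\,\mathbb E\ell_{i,t}\le4T^3\,\mathbb E\|e_i\|\le16T^{-7}.$$
Therefore $\mathbb E\Delta\le n(4T^{-9}+4T^{-5/2})\le1/T$, using (1). ∎

*Proof of Theorem 4.* Let the others be truthful, and condition on $i$'s report and the weights. For every real $x$,
$$2T^3\|e_i\|\,|x|-\frac{x^2}{2T}\le2T^7\|e_i\|^2 .$$
Apply this with $x=b_{i,t}-v_{i,t}$. By Lemma 5 and $\ell_{i,t}\ge x^2/(2T)$ for $t\le T_0$, the conditional expectation in (5) is at most
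$$\Big(-\frac\lambda2+3\beta T^5+2\beta T^8\Big)\|e_i\|^2\le-\frac\lambda4\|e_i\|^2\le0 .$$
The truthful strategy attains $0$, so the mechanism is IC.

Now consider any equilibrium. The first $nN+D=O((n+L)\bar H)$ rounds lose at most $1$ each. By Fact 2, Lemma 3 applies to the remaining rounds with $\Gamma=2T\sqrt{L/N}=O(qT)$. Lemma 6 gives $T\,\mathbb E\Delta\le1$, which completes the bound. ∎

## 6 Conclusions and Future Work

With independent stochastic values bounded away from zero, negative regret can approach its limit $-\zeta T$ under exact incentive compatibility. An informed seller misses the limit by $\tilde\Theta(T/\sqrt H)$. Not knowing the distributions and discount factors adds $\tilde\Theta(\bar H)$. Since the lower bounds allow known CTRs, learning the CTRs does not change either rate.

Three questions remain. First, the penalties for lying in our mechanisms are small, and the revenue bounds concern exact equilibria. It would be useful to know what survives when advertisers know their own distributions only roughly. Second, our accounts use the fact that an ad has the same CTR in every round, so contextual CTRs need a new idea. Third, we have not optimized the dependence on $n$ and $\underline v$. Our results do not address the adversarial-value question posed in [FLZ23].

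## A Standard Facts

**Fact 1 (Azuma–Hoeffding).** *Let $\xi_1,\dots,\xi_k$ be martingale differences, each conditionally confined to an interval of length $1$. Then $\Pr[\sum_j\xi_j\ge x]\le\exp(-2x^2/k)$ for $x\ge0$.*

**Fact 2.** *Under any strategies, with probability at least $1-1/T$, the weights (3) satisfy $0\le\tilde\rho_{i,t}-\rho_i\le2\sqrt{L/N_{i,t}}$ for all $i$ and $t$.*

*Proof.* Draw the outcomes of each ad's first $T$ impressions in advance. By Fact 1, the average of the first $k$ differs from $\rho_i$ by more than $\sqrt{L/k}$ with probability at most $2e^{-2L}$. Take a union bound over $i$ and $k$. ∎

## B Missing Proofs from Section 3

We drop the index $i$ when only one advertiser is involved.

### B.1 Proof of Lemma 1

Debts are nonnegative because $r_t+y_t\le d_t$. A courtesy price is at most $\underline v$, and a test price is at most the bid. An auction price is at most $\theta_t+(\tilde b_t-\theta_t)^+\le b_t$, since $\tilde b_t\le b_t$ and the winner has $\theta_t\le b_t$.

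Define the collateral
$$W_t=\underline v\sum_{s=t}^{T'}\hat\gamma^{s-t}q_s .$$
Then $W_t\le T/2$, $W_{T'+1}=0$ and $W_t=q_t\underline v+\hat\gamma W_{t+1}$.

We first show that $W_t\ge\delta H/2$ for $t\le T_0+1$. Since $\hat\gamma^{K-1}\ge1-(K-1)/H\ge1-nq$,
$$W_{T_0+1}\ge\frac{\underline vK}n(1-nq)\ge\frac34\delta H .$$
For $t\le T_0$, backward induction gives $W_t\ge\delta+(1-1/H)\,\delta H/2\ge\delta H/2$.

Now we show by induction that $d_t\le W_t$. If $\theta_t=\infty$, then $r_t=f_t=0$ and
$$d_{t+1}=(d_t-q_t\underline v)^+/\hat\gamma\le W_{t+1}.$$
Otherwise $t\le T_0$ and the advertiser is not suspended. Whenever she is not suspended, $\hat\gamma\ge1/2$ gives
$$d_{t+1}\le2(d_t+1)\le\delta H/2, \tag{6}$$
which is at most $W_{t+1}$ for $t\le T_0$. Hence $d_t\le T/2$ for all $t$, and $d_{T'+1}=0$. ∎

### B.2 Proof of Lemma 2

Note that $r_t>0$ implies $b_t\ge\theta_t$. Averaging over Step 4 and the click, the utility in round $t$ is $\rho$ times
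$$q_tv_t+\frac{\mathbb I\{t\le T_0\}}T\Big(v_tb_t-\frac{b_t^2}2\Big)+a(v_t-\theta_t)\mathbb I\{b_t\ge\theta_t\}-r_t-y_t .$$
By the definition of $\ell_t$, this equals
$$\Big[q_tv_t+\mathbb I\{t\le T_0\}\frac{v_t^2}{2T}\Big]+a(v_t-\theta_t)^+-r_t-y_t-\ell_t .$$
The expected discounted sum of the bracketed terms is the constant $C$.

The value $v_t$ is independent of $\theta_t$, so $\mathbb E(v_t-\theta_t)^+=\mathbb E\phi(\theta_t)$. Likewise $\mathbb Ef_t=a\,\mathbb Eg(\theta_t)$. By (2), $-r_t-y_t=-f_t+\hat\gamma d_{t+1}-d_t$. So the terms outside the bracket have expectation
$$\mathbb E\big[a(\phi-g)(\theta_t)+\hat\gamma d_{t+1}-d_t-\ell_t\big].$$
Finally, $d_1=d_{T'+1}=0$ gives
$$\sum_t\gamma^{t-1}(\hat\gamma d_{t+1}-d_t)=(\hat\gamma-\gamma)\sum_t\gamma^{t-1}d_{t+1}.$$
The lemma follows from the definitions of $e$ and $X_t$. ∎

### B.3 Proof of Lemma 3

**Claim 1.** *The probability that some advertiser is suspended in some round $t\le T_0$ is at most $1/T+\mathbb E\Delta$.*

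*Proof.* By Markov's inequality, it suffices to bound by $1/T$ the probability that a suspension occurs and $\Delta\le1$.

Suppose an advertiser is first suspended in round $t+1\le T_0$. Put $s_k=a(\tilde b_k-\theta_k)^+$. For $k\le t$, (6) gives $(1-\hat\gamma)d_{k+1}\le\delta/2$. So (2) yields
$$d_{k+1}\le(d_k-s_k-\delta)^++f_k+\delta/2 .$$
Let $j\le t$ be the last round with $d_j\le s_j+\delta$. It exists because $d_1=0$. Then $d_{j+1}\le2$, and
$$\delta H/4-1<d_{t+1}\le2+\sum_{k=j+1}^t(f_k-s_k-\delta/2).$$

Define
$$\xi_k=f_k-ag(\theta_k),\qquad \xi_k'=a\big[\phi(\theta_k)-(v_k-\theta_k)^+\big].$$
Each sequence satisfies the hypothesis of Fact 1. Since $\tilde b_k\ge b_k-2/T$,
$$f_k-s_k\le\xi_k+\xi_k'+\|e\|+|b_k-v_k|+2/T .$$
The last three terms sum over $k$ to at most $\Delta+2\le3$. Using $\delta H\ge100$ and the AM–GM inequality,
$$\sum_{k=j+1}^t(\xi_k+\xi_k')>\frac{\delta H}8+\frac{\delta(t-j)}2\ge\frac\delta2\sqrt{H(t-j)} .$$

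Thus $j<t$, and one of the two sums exceeds $\frac\delta4\sqrt{H(t-j)}$. For a fixed advertiser, interval and sequence, Fact 1 bounds the probability of this by $e^{-\delta^2H/8}\le(2nT)^{-3}$. There are at most $2nT^2$ choices. ∎

**Claim 2.** *The revenue is at least the expected welfare of the impressions sold by auction, minus $\mathbb E\Delta$.*

*Proof.* Ignoring tests, an advertiser's expected payment is
$$\rho\,\mathbb E\sum_t\big[a\theta_t\mathbb I\{b_t\ge\theta_t\}+r_t+y_t\big].$$
Summing (2) and using Lemma 1,
$$\sum_t(r_t+y_t)=\sum_tf_t+(1-\hat\gamma)\sum_td_t\ge\sum_tf_t .$$
Moreover,
$$\mathbb Ef_t\ge a\,\mathbb E(v_t-\theta_t)^+-\mathbb E\|e\|\ge a\,\mathbb E\big[(v_t-\theta_t)\mathbb I\{b_t\ge\theta_t\}\big]-\mathbb E\|e\|.$$
So she pays at least $\mathbb E\sum_ta\rho v_t\mathbb I\{b_t\ge\theta_t\}-T\,\mathbb E\|e\|$. Sum over the advertisers. ∎

It remains to compare the welfare of the auction impressions with the optimum. A round has no auction impression only if it is among the last $K$, another action is chosen, or the top-ranked ad is suspended. By Claim 1, the expected number of such rounds is at most
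$$K+(1-a)T+1+T\,\mathbb E\Delta=O(nqT+T\,\mathbb E\Delta).$$
Each loses at most $1$.

Suppose the auction shows ad $i$ in round $t$, and let $j$ maximize $\rho_jv_{j,t}$. On the event in the lemma,
$$\begin{aligned}\rho_jv_{j,t}&\le\tilde\rho_{j,t}\lfloor b_{j,t}\rfloor_Z+\tfrac1T+|b_{j,t}-v_{j,t}|\\&\le\tilde\rho_{i,t}\lfloor b_{i,t}\rfloor_Z+\tfrac1T+|b_{j,t}-v_{j,t}|\\&\le\rho_iv_{i,t}+(\tilde\rho_{i,t}-\rho_i)+\tfrac1T+|b_{i,t}-v_{i,t}|+|b_{j,t}-v_{j,t}|.\end{aligned}$$
So these rounds lose at most $\Gamma+1+2\Delta$ in total on that event. Its complement contributes at most $1$ in expectation. Together with Claim 2, this proves the lemma. ∎

## C Missing Proofs from Section 5

*Proof of Lemma 5.* Drop the index $i$. Given her report, $X_t$ is a fixed function of the triples $(\tau_s,\hat v_s,\tilde b_s)$ for $s\le\min\{t,T_0\}$. The vector $X_t^*$ is the same function of the simulated triples. We compare the laws of the two sequences in two steps.

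First, replace $\tilde b_s$ by $\tilde v_s=\lfloor v_s-\omega_s/T\rfloor_Z$. The noise $\omega_s$ is drawn after the bid, so
$$\Pr[\tilde b_s\ne\tilde v_s]\le T\,\mathbb E|b_s-v_s|.$$
The threshold $\tau_s$ depends only on the frozen weights and on the other advertisers' bids, which equal their values. Hence the triples $(\tau_s,\hat v_s,\tilde v_s)$ are i.i.d. with independent components. The other reports are truthful, so the first two components have the same laws as in the simulation.

Second, compare the third components. Fix $z\in Z$ and $v$, and write $x=T(v-z)$. The event $\lfloor v-\omega/T\rfloor_Z=z$ means $x-1<\omega\le x$. It has probability $x^+-2(x-1)^++(x-2)^+$. Averaging over $v\sim F$,
$$\Pr[\tilde v_s=z]=T\big[\phi(z)-2\phi(z+1/T)+\phi(z+2/T)\big].$$
The simulated rounded bid satisfies the same formula with $g$ in place of $\phi$. The total variation distance between the two laws is therefore at most
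$$2T\sum_{z\in Z}|\phi(z)-g(z)|\le2T\sqrt{T+1}\,\|e\|\le T^2\|e\|.$$

Both $X_t$ and $X_t^*$ have norm at most $T$. Adding the distances over at most $T$ rounds gives
$$\|\mathbb EX_t-\mathbb EX_t^*\|\le2T\Big(T^3\|e\|+T\sum_{s\le\min\{t,T_0\}}\mathbb E|b_s-v_s|\Big).$$

For $D\le k\le T$ we have $\gamma^k\le\beta$. Since $\gamma,\hat\gamma\le1-1/\bar H$, the mean value theorem also gives $|\gamma^k-\hat\gamma^k|\le T\beta\|e\|$. Therefore
$$\begin{aligned}\|\mathbb E[M-\mu]\|&\le\sum_t\gamma^{D+t-1}\|\mathbb EX_t-\mathbb EX_t^*\|+T\sum_t\big|\gamma^{D+t-1}-\hat\gamma^{D+t-1}\big|\\&\le2\beta T^5\|e\|+2T^3\sum_{s\le T_0}\gamma^{D+s-1}\,\mathbb E|b_s-v_s|+\beta T^3\|e\|,\end{aligned}$$
where we used $\sum_{t=s}^{T'}\gamma^{D+t-1}\le T\gamma^{D+s-1}$. This proves the lemma. ∎
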